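\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\x}{\bm{x}}
\newcommand{\Ig}{\mathcal{I}_{\mathrm{grad}}}
\newcommand{\Vg}{V_{\mathrm{grad}}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\ideal}[1]{\langle #1\rangle}

\title{Rational Sum of Squares Decompositions over Non-Radical and
Positive-Dimensional Gradient Ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
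A polynomial that attains its infimum is non-negative as soon as it is a sum of
squares modulo its gradient ideal. Magron, Safey El Din and Vu proved that such
a certificate exists with rational coefficients when this ideal is
zero-dimensional and radical.

We weaken both assumptions. Instead of zero-dimensionality, it is enough that
the real critical points whose value has a negative Galois conjugate form a
bounded set. Instead of radicality, it is enough that the Hessian has corank at
most two on the Zariski closure of the real zeros. Examples show that the first
condition cannot be omitted and that corank three cannot be allowed.

We deduce an analogue of Hilbert's theorem of 1888. All non-negative rational
polynomials of even degree $d$ in $n$ variables with a zero-dimensional gradient
ideal have a rational certificate if and only if $n\le 2$, or $d=2$, or
$(n,d)=(3,4)$. In these cases, a real certificate exists with no assumption on
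the ideal.
\end{abstract}

\section{Introduction}\label{sec:intro}

Throughout, $\K$ is either $\Q$ or $\R$, and $\K[\x]$ is the ring of polynomials
in $\x=(x_1,\dots,x_n)$ over $\K$. The partial derivatives
$\partial_1f,\dots,\partial_nf$ of $f\in\K[\x]$ generate its gradient ideal
$\Ig(f)$. We ask when a non-negative $f$ is a sum of squares (SOS) over the
quotient ring $\K[\x]/\Ig(f)$, that is, when
\begin{equation}\label{eq:cert}
f=\sum_{j=1}^s h_j^2+\sum_{i=1}^n\phi_i\,\partial_if
\qquad\text{with } h_j,\phi_i\in\K[\x].
\end{equation}
Positive weights on the squares would add nothing, because positive elements of
$\K$ are sums of squares. For $\K=\Q$, the identity \eqref{eq:cert} can be
verified in exact arithmetic.

\paragraph*{Prior works}
Hilbert \cite{hilbert} showed that all non-negative real polynomials of even
degree $d$ are SOS exactly when $n=1$, or $d=2$, or $(n,d)=(2,4)$. The last case
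fails over $\Q$, by an example of Scheiderer \cite{sch16}.

For $\K=\R$, Parrilo \cite{parrilo} obtained \eqref{eq:cert} when $\Ig(f)$ is
zero-dimensional and radical. Nie, Demmel and Sturmfels
\cite[Theorems 3.1 and 3.5]{nds} showed that it suffices that the ideal is
radical, or that $f$ is positive at its real critical points. They also gave a
non-negative polynomial with $(n,d)=(3,8)$, suggested by Scheiderer, for which
\eqref{eq:cert} is impossible \cite[Example 3.4]{nds}. Marshall \cite{marshall}
treated polynomials whose Hessian is positive definite at every minimizer.

For $\K=\Q$, the starting point is the main theorem of Magron, Safey El Din and
Vu \cite[Theorem 3.1]{msv}, which gives \eqref{eq:cert} when $\Ig(f)$ is
zero-dimensional and radical. The strongest extension known to us is due to
Baldi, Krick and Mourrain \cite[Theorem A]{bkm}, after the univariate work
\cite{kms}. It applies to general zero-dimensional ideals. For a gradient ideal,
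it replaces radicality by the condition $f\in\Ig(f)+\ideal{f^2}$, or by
positivity at the real critical points. Bender, Kozhasov, Tsigaridas and Zhu
\cite{bktz} certify non-negativity without assumptions, by transforming and
perturbing $f$ until the gradient ideal is zero-dimensional. Their certificates
concern the modified polynomial, whereas we study \eqref{eq:cert} for $f$ itself.

Our tools come from the local theory of sums of squares. The main one is
Scheiderer's theorem on regular local rings of dimension two \cite{sch01}, and
our gluing argument follows his local-global principle \cite{sch06}. Benoist
\cite[Lemma 2.2]{benoist} used the former to show that a non-negative real power
series whose Hessian has corank at most two is SOS. He deduced that non-negative
real quartics in three variables are SOS in every local ring, and observed that
this is false over $\Q$ \cite[Theorem 2.4 and Remark 2.7]{benoist}.

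\paragraph*{Contributions}
Let $E(f)$ be the set of real critical points of $f$ whose critical value has a
negative real conjugate over $\K$. It is finite when $\Ig(f)$ is
zero-dimensional, and it is empty when $\K=\R$ and $f$ is non-negative.
\begin{itemize}
\item Let $f$ be non-negative with $E(f)$ bounded. We prove
(Theorem~\ref{thm:main}) that \eqref{eq:cert} holds provided that, at each point
of the Zariski closure of the real zeros, either the Hessian has corank at most
two or $f$ lies locally in $\Ig(f)$. The ideal may be non-radical and of any
dimension. This contains the theorem of \cite{msv} and the existence statement of
\cite{bkm} for non-negative polynomials and their gradient ideals. The proof
also gives a necessary and sufficient local criterion, valid for instance for all
coercive non-negative polynomials (Proposition~\ref{prop:lg}).
\item We determine the pairs $(n,d)$ for which radicality can simply be deleted
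from the theorem of \cite{msv}. They are given by $n\le2$, or $d=2$, or
$(n,d)=(3,4)$ (Theorem~\ref{thm:hilbert}). This is Hilbert's list with one more
variable, and it holds over $\Q$. For every other pair, we give an explicit
counterexample which is SOS in $\R[\x]$ and has a single real zero, of corank
three.
\item We show that zero-dimensionality cannot simply be deleted
(Theorem~\ref{thm:unbounded}). There is a positive polynomial which attains its
infimum, has a radical gradient ideal, and has no rational certificate. Hence
both theorems of \cite{nds} quoted above are false over $\Q$.
\end{itemize}
These are existence results; we do not estimate the size of the certificates.

\paragraph*{Structure of the paper}
Section~\ref{sec:pre} fixes the notation and states the results that we quote.
The main theorem is proved in Section~\ref{sec:main}, and the classification in
Section~\ref{sec:hilbert}. Section~\ref{sec:unbounded} is devoted to unbounded
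sets of critical points. Two routine verifications are left to the appendix.

\section{Preliminaries}\label{sec:pre}

We write $\Sigma$ for the set of sums of squares in $\K[\x]$. An ideal
$I\subset\K[\x]$ has a variety $V(I)\subset\C^n$ and a real variety
$V^{\R}(I)=V(I)\cap\R^n$. For $I=\Ig(f)$, these are written $\Vg(f)$ and
$\Vg^{\R}(f)$. Sets of the form $V(I)$ are called \emph{$\K$-closed}. We use the
colon ideal $(I:f)=\{g: gf\in I\}$. When $f$ is clear from the context, we
abbreviate $J=\Ig(f)$.

Let $p\in\C^n$. We say that
\begin{itemize}
\item $f$ \emph{lies locally in $J$ at $p$} if $gf\in J$ for some $g\in\K[\x]$
with $g(p)\ne0$;
\item $f$ \emph{has a local certificate at $p$} if $g^2f\in\Sigma+J$ for some
$g\in\K[\x]$ with $g(p)\neq0$.
\end{itemize}
The first property implies the second. Colon ideals commute with flat
extensions, so the first property is unchanged if $J$ is extended to $\C[\x]$ or
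to the ring of convergent power series at $p$.

We denote by $Z(f)$ the smallest $\K$-closed set containing
$\{p\in\Vg^{\R}(f):f(p)=0\}$. Both $f$ and its gradient vanish on $Z(f)$. If $f$
is non-negative, all its real zeros are critical points and belong to $Z(f)$.

We rely on the following three theorems.

\begin{theorem}[Real Nullstellensatz, \cite{stengle}]\label{thm:null}
Let $I\subset\K[\x]$ be an ideal. If $h\in\K[\x]$ vanishes on $V^{\R}(I)$, then
$-h^{2m}\in\Sigma+I$ for some $m\ge1$.
\end{theorem}

\begin{theorem}[\cite{schmudgen}; see \cite{schweighofer,powers} for $\K=\Q$]
\label{thm:schm}
Let $I\subset\K[\x]$ be an ideal such that $V^{\R}(I)$ is compact, possibly
empty. If $h\in\K[\x]$ is positive on $V^{\R}(I)$, then $h\in\Sigma+I$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 4.8]{sch01}; see also \cite[Theorem 0.5]{benoist}}]
\label{thm:local}
Let $B$ be the localization of a smooth $\K$-algebra at a prime ideal, with
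$\dim B\le2$. An element of $B$ which is non-negative under every homomorphism
from $B$ to a real closed field is SOS in $B$.
\end{theorem}

The field $\K$ has only one ordering. So, by Tarski's transfer principle, a
polynomial of $\K[\x]$ which is non-negative on $\R^n$ is non-negative under every
homomorphism from $\K[\x]$ to a real closed field.

The next lemma is well known; compare \cite[Lemma 3.3]{nds}.

\begin{lemma}\label{lm:values}
For every $f\in\K[\x]$ there is a non-zero $P\in\K[t]$ with $P(f)\in J$.
\end{lemma}
\begin{proof}
Let $\pp$ be a minimal prime over $J$. By the chain rule, every $\K$-derivation of
the fraction field of $\K[\x]/\pp$ kills $f$. As the characteristic is zero, the
class of $f$ is algebraic over $\K$. Take for $P$ a large power of the product of
the minimal polynomials of these finitely many classes.
\end{proof}

Critical values are therefore algebraic over $\K$, and we may set
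\[
E(f)=\{p\in\Vg^{\R}(f):\ \text{the minimal polynomial of $f(p)$ over $\K$ has a
negative real root}\}.
\]

We also need a partition of unity by sums of squares. It is a variant of a lemma
used in \cite{kums,sch06}.

\begin{lemma}\label{lm:unity}
Let $I\subset\K[\x]$ be an ideal with $V^{\R}(I)$ compact, and let
$g_1,\dots,g_r$ generate the unit ideal of $\K[\x]$. Then
$\sum_i\sigma_ig_i^2\equiv1\pmod I$ for some $\sigma_1,\dots,\sigma_r\in\Sigma$.
\end{lemma}
\begin{proof}
Write $1=\sum_ib_ig_i^2$ with $b_i\in\K[\x]$. The polynomial $s=\sum_ig_i^2$ is
positive on $\R^n$. For $c\in\K[\x]$, put $a_i=c+(1-cs)b_i$, so that
$\sum_ia_ig_i^2=1$. By the Weierstrass approximation theorem, we can take $c$ so
close to $1/s$ on $V^{\R}(I)$ that every $a_i$ is positive there.
Theorem~\ref{thm:schm} then gives $a_i\in\Sigma+I$.
\end{proof}

\section{SOS of polynomials modulo non-radical gradient ideals}\label{sec:main}

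\subsection{The existence of a certificate}

Here is our main theorem.

\begin{theorem}\label{thm:main}
Let $f\in\K[\x]$ satisfy the following conditions:
\begin{itemize}
\item[\rm a)] $f$ attains its infimum on $\R^n$.
\item[\rm b)] The set $E(f)$ is bounded.
\item[\rm c)] At each $p\in Z(f)$, the Hessian of $f$ has rank at least $n-2$, or
$f$ lies locally in $\Ig(f)$.
\end{itemize}
Then $f$ is non-negative on $\R^n$ if and only if it is SOS over
$\K[\x]/\Ig(f)$.
\end{theorem}

The proof has a global part and a local part. Let $D(f)$ be the set of real zeros
of $f$ at which $f$ does not lie locally in $J$.

\begin{proposition}\label{prop:lg}
Let $f\in\K[\x]$ be non-negative, with $E(f)$ and $D(f)$ bounded. Then $f$ is SOS
over $\K[\x]/J$ if and only if it has a local certificate at every point of
$Z(f)$.
\end{proposition}
\begin{proof}
The condition is necessary, as one can take $g=1$. For the converse, take $P$ as
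in Lemma~\ref{lm:values}. We may assume that
$P=t^k\pi_1^{k_1}\cdots\pi_s^{k_s}$, where $k\ge1$ and $t,\pi_1,\dots,\pi_s$ are
distinct monic irreducible polynomials of $\K[t]$. Set
\begin{equation}\label{eq:split}
J_0=J+\ideal{f^k},\qquad J_j=J+\ideal{\pi_j(f)^{k_j}}\quad(1\le j\le s).
\end{equation}
By the Chinese remainder theorem, $\K[\x]/J$ is the product of the rings
$\K[\x]/J_j$. It suffices to show that $f\in\Sigma+J_j$ for each $j$.

{\sc Case 1.} $j\ge1$ and $\pi_j$ has no negative real root. The class of $t$ is
then positive for every ordering of the field $\K[t]/\ideal{\pi_j}$, so it is a
sum of squares in this field. Choose an SOS $\sigma\in\K[t]$ with
$\sigma\equiv t\pmod{\pi_j}$. Modulo $\pi_j^{k_j}$, the element $\sigma$ is a unit
and $t=\sigma(1+\nu)$ with $\nu$ nilpotent. The binomial series shows that
$1+\nu$ is a square. Substituting $f$ for $t$ gives $f\in\Sigma+J_j$.

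{\sc Case 2.} $j\ge1$ and $\pi_j$ has a negative real root. Then
$V^{\R}(J_j)\subset E(f)$, so $V^{\R}(J_j)$ is compact. On this set, $f$ is
non-negative and does not vanish. Theorem~\ref{thm:schm} gives $f\in\Sigma+J_j$.

{\sc Case 3.} $j=0$. We claim that for every $p\in\C^n$ there is $g\in\K[\x]$ with
$g(p)\neq0$ and $g^2f\in\Sigma+J_0$. For $p\in Z(f)$, this follows from the
hypothesis. For $p\notin Z(f)$, choose $h\in\K[\x]$ vanishing on $Z(f)$ with
$h(p)\ne0$. Since $V^{\R}(J_0)\subset Z(f)$, Theorem~\ref{thm:null} gives
$-h^{2m}\in\Sigma+J_0$ for some $m$. Therefore
\[
(2h^m)^2f=h^{2m}(f+1)^2+(-h^{2m})(f-1)^2\in\Sigma+J_0,
\]
which proves the claim. By Hilbert's Nullstellensatz, there are $g_1,\dots,g_r$
generating the unit ideal such that $g_i^2f\in\Sigma+J_0$ for all $i$.

Now let $I=(J_0:f)$. This ideal contains $f^k$ and $(J:f)$. Hence
$V^{\R}(I)\subset D(f)$, and $V^{\R}(I)$ is compact. Lemma~\ref{lm:unity} provides
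$\sigma_i\in\Sigma$ with $1-\sum_i\sigma_ig_i^2\in I$. Multiplying by $f$, we get
$f\equiv\sum_i\sigma_i\,g_i^2f\pmod{J_0}$, so $f\in\Sigma+J_0$.
\end{proof}

\begin{proposition}\label{prop:corank}
Let $f\in\K[\x]$ be non-negative, and let $U\subset\C^n$ be the set where its
Hessian has rank at least $n-2$.
\begin{itemize}
\item[\rm(i)] $f$ has a local certificate at every point of $U\cap\Vg(f)$.
\item[\rm(ii)] There are only finitely many zeros of $f$ in $U$ at which $f$ does
not lie locally in $J$.
\end{itemize}
\end{proposition}
\begin{proof}
Put $m=\max(n-2,0)$. Let $\pp\supset J$ be a prime ideal of $\K[\x]$ which does
not contain some $m\times m$ minor of the Hessian (the empty minor is $1$). The
rows of this minor correspond to $m$ partial derivatives of $f$; let $J'\subset J$
be the ideal that they generate. By the Jacobian criterion,
\[
B=(\K[\x]/J')_{\pp}
\]
is a localization of a smooth $\K$-algebra, and
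$\dim B=n-m-\dim\K[\x]/\pp\le2-\dim\K[\x]/\pp$.

(i) Take for $\pp$ the ideal of all polynomials vanishing at the given point. By
Theorem~\ref{thm:local}, $f$ is SOS in $B$. Clearing denominators gives
$g^2f\in\Sigma+J'$ for some $g\notin\pp$.

(ii) The zeros of $f$ at which $f$ does not lie locally in $J$ form the
$\K$-closed set $W=V((J:f)+\ideal f)$. Suppose that $W\cap U$ is infinite. Then
some $\K$-irreducible component of $W$ of positive dimension meets $U$. Take for
$\pp$ its prime ideal, so that $\dim B\le1$ and $f\in\pp B$.

We claim that $f\in JB$. This is clear if $f=0$ in $B$. Otherwise, $B$ is a
discrete valuation ring and $f=u\tau^e$, where $u$ is a unit, $\tau$ is a
uniformizer and $e\ge1$. By smoothness, the module $\Omega_{B/\K}$ is free. Since
the characteristic is zero, $d\tau$ is non-zero in its reduction modulo $\tau$.
So there is a $\K$-derivation $\delta$ of $B$ such that $\delta\tau$ is a unit.
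Then
\[
\delta f=\tau^{e-1}(e\,u\,\delta\tau+\tau\,\delta u)
\]
is a unit multiple of $\tau^{e-1}$, and hence divides $f$. On the other hand,
$\delta f=\sum_i\partial_if\,\delta x_i$ belongs to $JB$. This proves the claim,
which contradicts $(J:f)\subset\pp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that $f$ is non-negative. By c), the set $D(f)$ is contained in $U$, so it
is finite by Proposition~\ref{prop:corank}(ii). By c) and
Proposition~\ref{prop:corank}(i), $f$ has a local certificate at each point of
$Z(f)$. Together with b), Proposition~\ref{prop:lg} yields $f\in\Sigma+J$.
Conversely, if \eqref{eq:cert} holds, evaluating it at a minimizer shows that the
minimum is non-negative.
\end{proof}

\begin{remark}\label{rmk:hyp}
Condition a) plays no role in the construction of the certificate. For a
non-negative $f$, condition b) holds whenever all real critical points have their
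value in $\K$, and in particular for $\K=\R$. If $\Vg^{\R}(f)$ is bounded, then
so are $E(f)$ and $D(f)$. This is the case for every coercive $f$, since there are
finitely many critical values.
\end{remark}

\subsection{Consequences}

\begin{corollary}\label{cor:cases}
Let $f\in\K[\x]$ be non-negative with $E(f)$ bounded. Then $f$ is SOS over
$\K[\x]/J$ in each of the following situations:
\begin{itemize}
\item[\rm(i)] $J$ is radical or, more generally, $f\in J+\ideal{f^2}$;
\item[\rm(ii)] $n\le2$;
\item[\rm(iii)] $f$ has finitely many real zeros, and its Hessian has rank at
least $n-2$ at each of them;
\item[\rm(iv)] each real zero of $f$ is an isolated point of $\Vg(f)$ of
multiplicity at most $26$.
\end{itemize}
\end{corollary}
\begin{proof}
We check condition c). If $f\in J+\ideal{f^2}$, then $(1-hf)f\in J$ for some $h$,
so $f$ lies locally in $J$ at all its zeros. If $J$ is radical, write
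$P=t^kP_1$ in Lemma~\ref{lm:values}, with $P_1(0)\ne0$. Then $fP_1(f)\in J$, so
$f\in J+\ideal{f^2}$. This proves (i). In (ii), condition c) is automatic. In
(iii), the real zeros are algebraic over $\K$, and $Z(f)$ consists of their
conjugates. The rank of the Hessian is the same at conjugate points.

In (iv), there are finitely many real zeros. Let $c$ be the corank at one of them.
By the splitting lemma, in suitable real analytic coordinates, $f$ is a sum of
$n-c$ squares of coordinates and of a non-negative function $g$ of the other $c$
coordinates with zero Hessian. Thus $g$ has order at least $4$, and its $c$
partial derivatives have order at least $3$. The multiplicity is then at least
$3^c$. So $c\le2$, and (iii) applies.
\end{proof}

Condition c) can be dropped altogether if one certifies a power of $f$. For odd
$e$, the next statement certifies the non-negativity of any $f$ satisfying a) and
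b).

\begin{corollary}\label{cor:power}
If $f\in\K[\x]$ is non-negative and $E(f)$ is bounded, then
$f^e\in\Sigma+\Ig(f)$ for all $e\ge n$.
\end{corollary}
\begin{proof}
We use the ideals \eqref{eq:split}. Cases 1 and 2 above give $f^e\in\Sigma+J_j$
for $j\ge1$. The Brian\c{c}on--Skoda theorem \cite{bs} states that, if a
holomorphic germ in $n$ variables vanishes at a point, then its $n$-th power lies
in the ideal of its partial derivatives. So $(J:f^n)$ has no common zero with
$f$. The ideal $(J_0:f^n)$ contains both $(J:f^n)$ and $f^k$, hence it is the unit
ideal, and $f^e\in J_0$.
\end{proof}

The next example satisfies none of the sufficient conditions recalled in the
introduction.

\begin{example}
Let $M=x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2+1$ be Motzkin's polynomial, and let
$s=y_1^2y_2^2+y_1^6+y_2^6$. For a rational $\varepsilon>0$, put
$f=s(\varepsilon x_1-1,\varepsilon x_2)\,M$. This polynomial is non-negative, and
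it is coercive because $M\ge1$ for $x_1^2+x_2^2\ge3$. By
Corollary~\ref{cor:cases}(ii), it is SOS over $\Q[\x]/J$.

As $\varepsilon\to0$, $f$ tends to $M$, which is not SOS. The SOS cone is closed
in bounded degree, so $f$ is not SOS in $\R[\x]$ for small $\varepsilon$. Moreover,
$f\notin J+\ideal{f^2}$. Indeed, in the coordinates $y_1=\varepsilon x_1-1$,
$y_2=\varepsilon x_2$, we have $f=us$ with $u(0)=1$. Suppose that
$f=\phi_1\,\partial f/\partial y_1+\phi_2\,\partial f/\partial y_2$ in
$\R[[y_1,y_2]]$, and let $a_i$ be the coefficient of $y_i$ in $\phi_i$. The terms
of degree $3$ give $\phi_i(0)=0$, and those of degree $4$ give $2a_1+2a_2=1$.
Restricting to the two axes gives $a_1=a_2=1/6$, a contradiction.
\end{example}

\section{SOS modulo gradient ideals in fixed degree}\label{sec:hilbert}

\begin{theorem}\label{thm:hilbert}
Let $n\ge1$, and let $d\ge2$ be even. The following assertions are equivalent:
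\begin{itemize}
\item[\rm(i)] Every non-negative $f\in\Q[\x]$ of degree $d$ with $E(f)$ bounded
is SOS over $\Q[\x]/\Ig(f)$.
\item[\rm(ii)] Every non-negative $f\in\Q[\x]$ of degree $d$ with $\Ig(f)$
zero-dimensional is SOS over $\Q[\x]/\Ig(f)$.
\item[\rm(iii)] $n\le2$, or $d=2$, or $(n,d)=(3,4)$.
\end{itemize}
If {\rm(iii)} holds, then every non-negative $f\in\R[\x]$ of degree $d$ is SOS
over $\R[\x]/\Ig(f)$.
\end{theorem}

Clearly (i) implies (ii). Non-negative quadratic polynomials are SOS in $\K[\x]$
by diagonalization, and $n\le2$ is covered by Corollary~\ref{cor:cases}. With
Proposition~\ref{prop:quartic} below, this shows that (iii) implies both (i) and
the last assertion. Proposition~\ref{prop:counter} shows that (ii) implies (iii).

\subsection{Quartics in three variables}

\begin{proposition}\label{prop:quartic}
Let $f\in\K[x_1,x_2,x_3]$ be non-negative of degree $4$, with $E(f)$ bounded.
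Then $f$ is SOS over $\K[\x]/J$.
\end{proposition}
\begin{proof}
Let $T\subset\C^3$ be the $\K$-closed set of points where $f$ vanishes to order at
least $3$. If $T$ is empty, the Hessian is non-zero on $Z(f)$, and
Theorem~\ref{thm:main} applies (see Remark~\ref{rmk:hyp}). Assume that $T$ is not
empty.

{\sc Case 1.} $T$ has a real point $p$. The cubic term of $f$ at $p$ is
non-negative, hence zero. So $f$ is a form in $\x-p$. By Euler's identity,
$f\in J\R[\x]$, and therefore $f\in J$.

{\sc Case 2.} $f$ has a factor $\ell\in\C[\x]$ of degree one. If $\ell$ is
proportional to a real polynomial, then $\ell^2$ divides $f$, by non-negativity.
Otherwise, $\ell$ and $\bar\ell$ are coprime factors of $f$. In both cases
$f=\ell\bar\ell q$, where $q\in\R[\x]$ is non-negative of degree $2$.

If $q$ is irreducible over $\C$, it is the only irreducible quadratic factor of
$f$ up to scaling. By Galois invariance, we may take $q\in\K[\x]$. Then $f$ is a
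product of two non-negative quadratic polynomials of $\K[\x]$, so $f\in\Sigma$.

Otherwise, $f$ is a product of four polynomials of degree one. At a zero
$p\in\C^3$, write $f=uh$, where $u(p)\ne0$ and $h$ is a form of degree $e\ge1$ in
$\x-p$. For $\delta=\sum_i(x_i-p_i)\partial_i$, we have
$(eu+\delta u)f=u\,\delta f$, and $eu+\delta u$ does not vanish at $p$. So $f$
lies locally in $J$ at every zero, and Theorem~\ref{thm:main} applies.

{\sc Case 3.} $T$ has no real point, and $f$ has no factor of degree one. We show
that $f\in\Sigma$. Let $F(x_0,x_1,x_2,x_3)$ be the homogenization of $f$.

Suppose that $T$ contains three non-collinear points. Choose complex projective
coordinates in which they are the first three coordinate points. Then $F$ has
degree at most one in each of the first three coordinates, so it is divisible by
the fourth. This gives a factor of $f$ of degree one, which is excluded. Since
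$T$ contains a pair of complex conjugate points, its affine span is thus a line.
This line is defined over $\K$, because $T$ is $\K$-closed. After an affine change
of variables over $\K$, it is the line $x_1=x_2=0$.

The restriction of $f$ to this line has two triple roots, so it is zero. By
non-negativity, $f\in\ideal{x_1,x_2}^2$. The coefficients of $x_1^2$, $x_1x_2$ and
$x_2^2$ in $f$ are polynomials of degree at most $2$ in $x_3$, whose common roots
are exactly the points of $T$. After a translation of $x_3$, they are therefore
scalar multiples, not all zero, of $x_3^2+\lambda$ for some positive
$\lambda\in\K$. Hence
\[
F=a\,(x_3^2+\lambda x_0^2)+2b\,x_3+2c\,x_0+e,
\]
where $a,b,c,e\in\K[x_1,x_2]$ are forms of degrees $2,3,3,4$, and $a\neq0$ is
non-negative. Completing the squares gives
\begin{equation}\label{eq:aF}
aF=(ax_3+b)^2+\lambda\,(ax_0+c/\lambda)^2+\Delta,\qquad
\Delta=ae-b^2-c^2/\lambda .
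\end{equation}
Where $a>0$, we can choose $x_0$ and $x_3$ so that both squares vanish. Hence
$\Delta\ge0$ there, and everywhere by continuity.

It remains to remove the factor $a$, which we do by a descent step in the style
of Cassels \cite{cassels}. After a linear change of $(x_1,x_2)$, assume that
$a(1,0)\ne0$, and set $x_2=1$. Now $a\in\K[x_1]$ has degree $2$, and $\Delta$ is
SOS in $\K[x_1]$, as is every non-negative univariate polynomial \cite{landau}.
Since $\lambda$ is a sum of squares in $\K$, \eqref{eq:aF} gives
$aF=\sum_iu_i^2$, where each $u_i\in\K[x_0,x_1,x_3]$ is congruent modulo $a$ to
some $w_i\in\K[x_1]$ of degree at most one. Then $a$ divides $\sum_iw_i^2$, so
$\sum_iw_i^2=\gamma a$ with $\gamma\in\K$, $\gamma\ge0$. If $\gamma=0$, all $w_i$
vanish and $F=a\sum_i(u_i/a)^2$ is SOS. If $\gamma>0$, Lagrange's identity gives
\[
\gamma a^2F=\Big(\sum_iw_iu_i\Big)^2+\sum_{i<j}(w_iu_j-w_ju_i)^2,
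\]
and each expression in parentheses is divisible by $a$. So $F(x_0,x_1,1,x_3)$ is
SOS over $\K$ in both cases. The polynomials being squared have degree at most
$2$. Homogenizing them with $x_2$ and setting $x_0=1$, we get $f\in\Sigma$.
\end{proof}

\subsection{Counterexamples in all other cases}

We start from Scheiderer's quartic \cite[Example 2.8]{sch16}. The polynomial
$t^4-t+1$ has no real root, and its Galois group is the full symmetric group.
Number its roots so that $\alpha_2=\bar\alpha_1$ and $\alpha_4=\bar\alpha_3$, and
put $\ell_k=x_1+\alpha_kx_2+\alpha_k^2x_3$. Then
\begin{align*}
S=\ell_1\ell_2\ell_3\ell_4
={}&x_1^4+x_1x_2^3+x_2^4-3x_1^2x_2x_3-4x_1x_2^2x_3\\
&+2x_1^2x_3^2+x_1x_3^3+x_2x_3^3+x_3^4
\end{align*}
is a sum of two squares in $\R[x_1,x_2,x_3]$. Any three of the $\ell_k$ are
linearly independent. The forms $\ell_j$ and $\ell_k$ vanish at
$p_{jk}=(\alpha_j\alpha_k,-\alpha_j-\alpha_k,1)$. These six points are conjugate
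over $\Q$, and $p=p_{12}$ is real. Both $S$ and its gradient vanish at $p$.

By Euler's identity, $S$ lies in its own gradient ideal. The next lemma shows that
adding positive terms of higher order destroys every rational certificate. Its
proof combines the Galois argument of \cite{sch16} with the sign argument of
\cite[Example 3.4]{nds}.

\begin{lemma}\label{lm:obstruction}
Let $g=S+G_m+G_{m+1}+\cdots\in\Q[[x_1,x_2,x_3]]$, where $G_k$ is a form of degree
$k$, $m\ge5$ and $G_m(p)>0$. Then $g$ is not SOS modulo
$\ideal{\partial_1g,\partial_2g,\partial_3g}$ in $\Q[[x_1,x_2,x_3]]$.
\end{lemma}
\begin{proof}
Suppose that $g=\sum_jh_j^2+\sum_i\phi_i\,\partial_ig$. Then $\sum_jh_j^2$ has
order at least $3$, so each $h_j$ has order at least $2$. Let $a_j$ be the
quadratic part of $h_j$. Let $\delta_0$ and $\delta_1$ be the derivations obtained
from $\sum_i\phi_i\partial_i$ by keeping only the constant parts, respectively the
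linear parts, of the $\phi_i$. Observe that if $\delta$ is a derivation and $S$
divides $\delta S$, then $\ell_k$ divides $\delta\ell_k$ for every $k$.

The terms of degree $3$ give $\delta_0S=0$. So the constants $\delta_0\ell_k$
vanish, and $\delta_0=0$. The terms of degree $4$ now give
$S=\sum_ja_j^2+\delta_1S$. Evaluating at the real point $p$, we find
$a_j(p)=0$ for all $j$. As $a_j$ has rational coefficients, it vanishes at all six
points $p_{jk}$. Each projective line $\ell_k=0$ contains three of these points,
so the quadratic form $a_j$ is divisible by all four $\ell_k$. Hence $a_j=0$ and
$\delta_1S=S$.

It follows that $\delta_1\ell_k=c_k\ell_k$ with $c_1+\dots+c_4=1$. Up to scaling,
there is a unique linear relation among the $\ell_k$, and none of its coefficients
is zero. Applying $\delta_1$ to it shows that all $c_k$ are equal. So the linear
part of $\phi_i$ is $x_i/4$.

Finally, substitute $\x=tp$. Since $S$ and its gradient vanish on this line,
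Euler's identity for $G_m$ gives
\[
\sum_jh_j(tp)^2=\Big(1-\frac m4\Big)G_m(p)\,t^m+O(t^{m+1}).
\]
This is impossible, because the lowest coefficient of a non-zero SOS in $\R[[t]]$
is positive.
\end{proof}

\begin{proposition}\label{prop:counter}
The polynomials
\begin{align}
f&=S+x_1^d+x_2^d+x_3^d+\sum_{i>3}x_i^2
&&(n\ge3,\ d\ge6\text{ even}),\label{eq:c1}\\
f&=S+(x_4-x_3^2)^2+x_4^4+\sum_{i>4}x_i^2
&&(n\ge4,\ d=4)\label{eq:c2}
\end{align}
are SOS in $\R[\x]$ and have zero-dimensional gradient ideals. Their only real
zero is the origin, where the Hessian has rank $n-3$. They are not SOS over
$\Q[\x]/\Ig(f)$.
\end{proposition}
\begin{proof}
Zero-dimensionality is checked in Appendix~\ref{app:zero}. The other properties
in the first two sentences are immediate, since $S(x_1,x_2,0)$ is positive
definite. For the last one, setting the extra variables to zero reduces us to
$n=3$ in \eqref{eq:c1} and to $n=4$ in \eqref{eq:c2}.

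For \eqref{eq:c1}, Lemma~\ref{lm:obstruction} applies directly. For
\eqref{eq:c2}, the equation $\partial_4f=2(x_4-x_3^2)+4x_4^3=0$ has a solution
$x_4=\omega=x_3^2+\cdots$ in $\Q[[x_3]]$. Put
\[
g=f(x_1,x_2,x_3,\omega)=S+4\omega^6+\omega^4=S+x_3^8+O(x_3^9).
\]
By the chain rule, the substitution $x_4=\omega$ sends $\partial_if$ to
$\partial_ig$ for $i\le3$, and it sends $\partial_4f$ to zero. A rational
certificate for $f$ would thus give one for $g$. This contradicts
Lemma~\ref{lm:obstruction}, since the third coordinate of $p$ is $1$.
\end{proof}

\begin{remark}
These polynomials satisfy a) and b), so $n-2$ cannot be replaced by $n-3$ in
Theorem~\ref{thm:main}. They also show that, for $n=3$, the smallest odd exponent
which always works in Corollary~\ref{cor:power} is indeed $3$.
\end{remark}

\section{Unbounded sets of critical points}\label{sec:unbounded}

Condition b) has no counterpart over $\R$. We now show that it cannot be omitted
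over $\Q$, even if the ideal is radical or if $n=2$.

\begin{theorem}\label{thm:unbounded}
There are polynomials $f\in\Q[\x]$ which attain a positive infimum on $\R^n$ and
are not SOS over $\Q[\x]/\Ig(f)$, of each of the following two kinds:
\begin{itemize}
\item[\rm(i)] $n=3$, $\deg f=6$, and $\Ig(f)$ is radical;
\item[\rm(ii)] $n=2$.
\end{itemize}
\end{theorem}

For these polynomials $Z(f)$ is empty, so a) and c) hold. The proof uses real
curves on which every bounded polynomial function is constant. Such curves are a
known source of obstructions to SOS decompositions; see \cite{sch00}. We set
$L=\Q(\sqrt2)$. Conjugation shows that no positive rational multiple of $\sqrt2$
is a sum of squares in $L$.

\begin{proof}
(i) Put
\begin{equation}\label{eq:rad}
f=\varphi(x_3)+24q^2,\qquad q=x_1^2-x_3x_2^2+1,\qquad
\varphi(t)=3t^4-4t^3-12t^2+24t+12 .
\end{equation}
We have $\varphi'=12(t^2-2)(t-1)$ and $\varphi(\pm\sqrt2)=\pm16\sqrt2$. Hence
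$\varphi\ge12$ on $[0,\infty)$, and $\varphi\ge-16\sqrt2$ on $\R$. Since $q\ge1$
for $x_3\le0$, the infimum of $f$ is $24-16\sqrt2>0$. It is attained at
$(0,0,-\sqrt2)$. Radicality is checked in Appendix~\ref{app:rad}.

Consider the hyperbola given by $x_3=\sqrt2$ and $x_1^2+1=\sqrt2\,x_2^2$. On it,
the gradient of $f$ vanishes and $f=16\sqrt2$. A rational certificate would give
$16\sqrt2=\sum_jh_j^2$ in its coordinate ring over $L$. Each $h_j$ is then bounded
on the real points. Write $h_j=r_1(x_2)+x_1r_2(x_2)$ with $r_1,r_2\in L[x_2]$. Let
$x_2\to\infty$ along the hyperbola, with either sign of $x_1$. We see that $r_1$
and $x_1r_2$ stay bounded, so $r_2=0$ and $r_1\in L$. Thus $16\sqrt2$ is a sum of
squares in $L$, a contradiction.

(ii) Put $t=x_1x_2$ and, for $\alpha=\pm6\sqrt2$,
\[
g_\alpha=\big(1-t(x_1+x_2)\big)^2-4t^3+\alpha t^2 .
\]
Since $g_\alpha\equiv1\pmod t$, the element $t$ is a unit modulo $g_\alpha$. In
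$L[\x]/\ideal{g_\alpha}$, set $u=1/t-x_1-x_2$ and $v=t(x_1-x_2)$. Then
\[
t=\frac{u^2+\alpha}4,\qquad v^2=\rho(u):=1-2ut-\alpha t^2 .
\]
Conversely, the formulas $x_1+x_2=1/t-u$ and $x_1-x_2=v/t$ recover $x_1$ and
$x_2$, and these two relations imply $x_1x_2=t$ and $g_\alpha=0$. So
$L[\x]/\ideal{g_\alpha}\simeq L[u,1/t][v]/\ideal{v^2-\rho}$.

Let $\alpha=6\sqrt2>8$. For real $u$, we have $t>2$ and $|u|<t$, so
$\rho<1+2t^2-8t^2<0$. Hence $g_\alpha$ has no real zero.

Let $\alpha=-6\sqrt2$. Both roots of $t=(u^2+\alpha)/4$ are real, $\rho$ equals $1$
at these roots, and $\rho\to+\infty$ as $u\to\infty$. Take an element $r_1+vr_2$,
with $r_1,r_2\in L[u,1/t]$, which is bounded on the real points. Using both signs
of $v$, we see that $r_1$ and $\rho r_2^2$ are bounded near the roots of $t$ and
near infinity. So $r_1$ and $r_2$ are polynomials, $r_1\in L$ and $r_2=0$. As in
(i), it follows that $\sqrt2$ is not SOS in $L[\x]/\ideal{g_\alpha}$.

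Write $g=g_{-6\sqrt2}$, and denote conjugation in $L$ by a star, so that
$g^*=g_{6\sqrt2}$. The ideal $\ideal{g,g^*}$ contains $t^2$, hence also $1$. Choose
$e\in L[\x]$ with $e\equiv1\pmod{g^2}$ and $e\equiv0\pmod{g^{*2}}$. Then
$f_0=\sqrt2\,(e-e^*)$ has rational coefficients, and $f_0=\sqrt2+g^2h$ for some
$h\in L[\x]$. The function $|h|/g^{*2}$ is continuous and semi-algebraic on
$\R^2$. By \cite[Proposition 2.6.2]{bcr}, it is at most
$\theta=c\,(1+x_1^2+x_2^2)^k$ for some positive integers $c$ and $k$. Set
\[
f=f_0+(gg^*)^2\theta=\sqrt2+g^2\,(h+g^{*2}\theta)\in\Q[\x].
\]
Then $f\ge\sqrt2$ on $\R^2$, with equality at the real zeros of $g$. The partial
derivatives of $f$ are divisible by $g$. A rational certificate for $f$ would
therefore express $\sqrt2$ as an SOS modulo $g$, which is impossible.
\end{proof}

\section*{Conclusions and perspectives}

Rational certificates modulo the gradient ideal exist far beyond the
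zero-dimensional radical case. For a non-negative polynomial, a certificate can
fail to exist only in the presence of a point of $Z(f)$ of corank at least three,
or of an unbounded set of real critical points whose value has a negative
conjugate. Both phenomena do produce counterexamples.

Two questions are left open. The first is to bound the degree and bit size of the
certificates of Theorem~\ref{thm:main}, as \cite{msv,bkm} do for radical
zero-dimensional ideals. This calls for an effective form of
Theorem~\ref{thm:local}. The second is the classification over $\R$. The
polynomials of Proposition~\ref{prop:counter} are SOS in $\R[\x]$, and we do not
know whether real certificates always exist for $(n,d)=(3,6)$ or $(4,4)$.

\appendix
\section{Zero-dimensionality in Proposition~\ref{prop:counter}}\label{app:zero}

The extra variables belong to the gradient ideal, so we may take $n=3$ in
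\eqref{eq:c1} and $n=4$ in \eqref{eq:c2}. It suffices to show that the partial
derivatives of the form of highest degree of $f$ have no common zero other than
the origin, since $\Vg(f)$ then has no point at infinity. This is clear for
\eqref{eq:c1}.

For \eqref{eq:c2}, this form is $S+x_3^4+x_4^4$, so we must show that the plane
curve $S+x_3^4=0$ is smooth. It is enough to check that its reduction modulo $2$
is smooth. This reduction and two of its derivatives are
\begin{gather*}
H=x_1^4+x_1x_2^3+x_2^4+x_1^2x_2x_3+x_1x_3^3+x_2x_3^3,\\
\partial_1H=x_2^3+x_3^3,\qquad \partial_2H=x_1x_2^2+x_1^2x_3+x_3^3 .
\end{gather*}
Consider a common zero over $\overline{\mathbb F}_2$. If $x_3=0$, then $x_2=0$ and
$x_1=0$. If $x_3=1$, then $x_2^3=1$ and $H=x_1^2(x_1^2+x_2)$. The equation
$\partial_2H=0$ excludes $x_1=0$. So $x_1^2=x_2=x_2^4$, that is, $x_1=x_2^2$. But
then $\partial_2H=x_2+x_2+1\neq0$. Hence the curve has no singular point.

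\section{Radicality in Theorem~\ref{thm:unbounded}(i)}\label{app:rad}

For $f$ as in \eqref{eq:rad}, we have
$J=\ideal{qx_1,\ qx_2x_3,\ \varphi'(x_3)-48qx_2^2}$. Since $q\equiv1$ modulo
$\ideal{x_1,x_2x_3}$, the Chinese remainder theorem gives
\[
J=\ideal{q,\ \varphi'(x_3)}\cap\ideal{x_1,\ x_2x_3,\ \varphi'(x_3)-48x_2^2}.
\]
The roots $1$ and $\pm\sqrt2$ of $\varphi'$ are simple and non-zero. So the first
ideal defines three disjoint smooth conics. Modulo the second ideal, $x_2$ and
$x_3$ generate the unit ideal, because $\varphi'(0)=24$. The second ideal is
therefore the intersection of $\ideal{x_1,x_2,\varphi'(x_3)}$ and
$\ideal{x_1,x_3,1-2x_2^2}$, which are both radical. Hence $J$ is radical.

\end{document}
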